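\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\title{Sharp conditions for stability and convergence of gradient descent methods with non-diminishing, bounded errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies gradient descent ($GD$) in $\R^d$ when the gradient errors are bounded by $\epsilon$ but need not vanish. Ramaswamy \& Bhatnagar showed that the iterates are stable and approach a small neighborhood of the minimum set, assuming a scaling condition at infinity and that all chain recurrent points are minima. We improve three aspects of their theorem. First, under a derivative bound, which in the plane is just Lipschitz continuity of the gradient, stability follows from the growth of the objective alone. The growth threshold is of order $\norm{x}^2/\log^d\norm{x}$. Second, we find the worst-case asymptotic oscillation of the objective, up to constants, for every $\epsilon$ and every smoothness class $C^{k,\omega}$. For $C^{d-1,1}$ objectives, which the rates of Tadi\'c \& Doucet do not cover, it is of order $\log^{-d}(1/\epsilon)$. Third, we allow saddle points of arbitrary degeneracy. If a slowly varying random signal of amplitude $\sigma>\epsilon$ is added, then for every $C^1$ objective a stable run almost surely has a true local minimum among its limit points. For analytic or semialgebraic objectives and small $\sigma$, all limit points are near the minimum set. Examples show that the growth threshold, the oscillation bound and the condition $\sigma>\epsilon$ are optimal.
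\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the problem of locating a local minimum of a continuously differentiable function $f:\R^d\to\R$, $d\ge2$. Gradient descent does this through the recursion $x_{n+1}=x_n-\gamma(n)\nabla f(x_n)$, where $\gamma(n)$ is the step-size. In practice the gradient is often replaced by an estimate, such as the simultaneous perturbation ($SPSA$) estimate \cite{spall}. The recursion then becomes
\begin{equation}\label{eq:gd0}
x_{n+1}=x_n-\gamma(n)\bigl(\nabla f(x_n)+\epsilon_n\bigr).
\end{equation}
Bertsekas and Tsitsiklis \cite{bt} analyzed (\ref{eq:gd0}) with errors that decay along with the step-size. Errors caused by a fixed finite-difference width or by an inexact model do not decay, and all that is known about them is a bound $\norm{\epsilon_n}\le\epsilon$.

Ramaswamy and Bhatnagar \cite{rb} treated this case. Their main result is that, given $\delta>0$, there is an $\epsilon(\delta)>0$ such that for $\epsilon<\epsilon(\delta)$ the iterates are stable (bounded) and converge to the $\delta$-neighborhood of the minimum set. The result has three limitations. Its stability assumptions force the critical set to be bounded. It gives no value for $\epsilon(\delta)$. Finally, it assumes that every chain recurrent point of the gradient flow is a minimum, which excludes all saddle points. The quantitative results of Tadi\'c and Doucet \cite{td} and of Bolte, Le, Moulines and Pauwels \cite{blmp} need more than $d$ derivatives or semialgebraicity, and they lead to the critical set instead of the minimum set. We address all three limitations.

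\subsection{Our contributions}
\textbf{(1)} Theorem~\ref{thm:stab} proves stability, for errors of any finite size, from a lower bound on the growth of $f$. The critical set may be unbounded. For a function on the plane with Lipschitz gradient, any growth faster than $\norm{x}^2/\log^2\norm{x}$ suffices.
\\
\textbf{(2)} Theorem~\ref{thm:rate} gives an explicit $\epsilon(\delta)$. If $D^kf$ has modulus of continuity $\omega$, the asymptotic oscillation of $f(x_n)$ is at most a constant times
\[
\Psi(\epsilon)=\Bigl(1+\int_r^1\frac{dt}{(t^k\omega(t))^{1/d}}\Bigr)^{-d},\qquad\text{where } r^{k-1}\omega(r)=\epsilon .
\]
In particular, for Lipschitz gradients in the plane, $\limsup_n\norm{\nabla f(x_n)}=O(1/\log(1/\epsilon))$.
\\
\textbf{(3)} Theorem~\ref{thm:min} obtains convergence to a neighborhood of the \textit{minimum set} in the presence of saddle points. It requires a random probing signal, independent of $f$, whose amplitude exceeds $\epsilon$. The errors may react to the signal, and no second derivatives are needed.
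\\
\textbf{(4)} Theorem~\ref{thm:opt} shows that each of these results is sharp.

\section{Definitions used in this paper}\label{sec:def}
\noindent
\textit{\textbf{[Minimum set and critical sets]}} $\cM$ is the set of all local minima of $f$, strict or not. For $m\ge0$ let $\cS_m=\{x\mid\norm{\nabla f(x)}\le m\}$. The critical set is $\cS=\cS_0$.
\\
\textit{\textbf{[Neighborhoods, cubes and measure]}} We write $N^\delta(A)=\{x\mid d(x,A)<\delta\}$ and $Q_R=[-R,R]^d$. The outer Lebesgue measure of $A$ is $|A|$.
\\
\textit{\textbf{[Limit set and oscillation]}} A run $\{x_n\}$ is \textit{stable} if it is bounded. Its set of limit points is then denoted by $\cL$, and its oscillation is $\Omega=\limsup_nf(x_n)-\liminf_nf(x_n)$.
\\
\textit{\textbf{[The class $C^{k,\omega}$]}} A \textit{modulus} is a continuous, strictly increasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$, $\omega(1)=1$ and $\omega(t)/t$ is non-increasing. For $k\ge1$ and $f\in C^k$, let $[f]_U$ be the supremum of $\norm{D^kf(x)-D^kf(y)}/\omega(\norm{x-y})$ over distinct $x,y\in U$, in the operator norm. We say that $f\in C^{k,\omega}$ if $[f]_U<\infty$ for all bounded $U$. When $\omega(t)=t$ we write $C^{k,1}$. Put
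\[
g(t)=t^{k-1}\omega(t),\qquad \varphi(t)=t^k\omega(t).
\]
For $\lambda\ge1$ we have $g(\lambda t)\le\lambda^kg(t)$ and $\varphi(\lambda t)\le\lambda^{k+1}\varphi(t)$. If $U$ is convex and $[f]_U\le1$, the Taylor polynomial $P_x$ of degree $k$ at $x\in U$ satisfies, for $y\in U$,
\begin{equation}\label{eq:taylor}
|f(y)-P_x(y)|\le\varphi(\norm{y-x}),\qquad \norm{\nabla f(y)-\nabla P_x(y)}\le g(\norm{y-x}).
\end{equation}
\textit{\textbf{[The rate function]}} For $r,\epsilon\in[0,1]$ define
\[
I(r)=1+\int_r^1\varphi(t)^{-1/d}\,dt,\qquad \Psi(\epsilon)=I\bigl(g^{-1}(\epsilon)\bigr)^{-d}.
\]
The function $\Psi$ is continuous and non-decreasing, with values in $[0,1]$. Integration gives the following orders as $\epsilon\to0$.
\begin{center}
\begin{tabular}{l|l}
Smoothness & Order of $\Psi(\epsilon)$\\ \hline
$\omega(t)=t^\alpha$, $p=k+\alpha>d$ & $\epsilon^{(p-d)/(p-1)}$\\
$k=d-1$, $\omega(t)=t$ & $\log^{-d}(1/\epsilon)$\\
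$k=d-1$, $\omega(t)\asymp t\log^a(1/t)$, $0<a<d$ & $\log^{a-d}(1/\epsilon)$\\
$k=d-1$, $\omega(t)\asymp t\log^d(1/t)$ & $(\log\log(1/\epsilon))^{-d}$\\
$\omega(t)=t^\alpha$, $k+\alpha<d$ & $1$
\end{tabular}
\end{center}
\textit{\textbf{[Constants]}} The letters $c$ and $C$ stand for positive constants that depend only on $d$ and $k$. They may change from line to line.

\section{Assumptions and comparison to previous literature}
\subsection{Assumptions}\label{sec:ass}
We work with the following extension of (\ref{eq:gd0}):
\begin{equation}\label{eq:gd}
x_{n+1}=x_n-\gamma(n)\bigl(\nabla f(x_n)+\epsilon_n+M_{n+1}+u_n\bigr).
\end{equation}
Here $M_{n+1}$ is noise that averages out, and $u_n$ is the probing signal. \textit{We take $u_n=0$ unless (B5) is assumed.} Let $t(n)=\sum_{i<n}\gamma(i)$. The first two assumptions are in force throughout.
\begin{itemize}
\item[\textbf{(B1)}] $f\in C^1$. The step-sizes are deterministic, $0<\gamma(n)\le1$, $\gamma(n)\to0$ and $\sum_n\gamma(n)=\infty$.
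\item[\textbf{(B2)}] On the sample paths under consideration, $\limsup_n\norm{\epsilon_n}\le\epsilon$ for a constant $\epsilon\ge0$, and
\[
\nu_n:=\max\Bigl\{\Bigl\lVert\sum_{i=n}^{l-1}\gamma(i)M_{i+1}\Bigr\rVert \Bigm| l\ge n,\ t(l)\le t(n)+2\Bigr\}\to0 .
\]
\end{itemize}
The condition on $\nu_n$ is the usual Kushner--Clark condition. Each of the remaining assumptions is used in only one of the three main theorems.
\begin{itemize}
\item[\textbf{(B3)}] $\nabla f$ is Lipschitz on $\R^d$, $f\in C^{d-1,1}$, and there is $\Lambda_\infty>0$ such that $\norm{D^df(x)}\le\Lambda_\infty\norm{x}^{2-d}$ for almost every $x$ with $\norm{x}\ge1$.
\item[\textbf{(B4)}] $f\in C^{k,\omega}$ for some $k\ge1$ and some modulus $\omega$.
\item[\textbf{(B5)}] $(x_n,u_n)$ is adapted to a filtration $\{\mathcal F_n\}$, and $\norm{u_n}=\sigma$ for a constant $\sigma>0$. The law of $u_{n+1}$ given $\mathcal F_n$ is $(1-\gamma(n))\delta_{u_n}+\gamma(n)\pi$, where $\pi$ is the uniform law on the sphere of radius $\sigma$.
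\item[\textbf{(B6)}] $f(\cS)$ has empty interior. Every connected component $K$ of $\cS$ with $K\not\subseteq\cM$ has a neighborhood $U$ such that $U\cap\cM\subseteq K$.
\end{itemize}
For $d=2$, (B3) only says that $\nabla f$ is Lipschitz. In (B5) the signal is redrawn with probability $\gamma(n)$ and is otherwise kept. The errors may depend on its past and present values in any way. Since $u_n$ can be absorbed into $\epsilon_n$, every statement made for $u_n=0$ holds under (B5) with $\epsilon+\sigma$ in place of $\epsilon$.

Assumption (B6) holds if $f$ is real-analytic or semialgebraic, since $\cS$ is then locally connected and $f(\cS)$ is a null set. It also holds under the hypothesis of \cite{rb}. That hypothesis gives $\cS=\cM$, and a function has only countably many local minimum values.

\subsection{Relevance of our results}\label{sec:rel}
\noindent
\textbf{(1)} Stability is proved in \cite{rb} under assumptions that make $\cS_1$ bounded, see Remark~\ref{rem:rb}. In \cite{blmp} some $\cS_m$ with $m>0$ is assumed to be bounded. Theorem~\ref{thm:stab} complements these criteria, since it places no lower bound on $\norm{\nabla f}$. For example, it applies to any smooth function equal to $\norm{x}^2(2+\sin(4\log\norm{x}))$ for $\norm{x}\ge1$. Such a function has critical spheres of arbitrarily large radius.
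\\
\textbf{(2)} The closest result to Theorem~\ref{thm:rate} is Theorem 2.1 of Tadi\'c and Doucet \cite{td}. It gives $\Omega=O(\epsilon^{(p-d)/(p-1)})$ when $f$ has $p>d$ derivatives. With less smoothness it gives convergence to a neighborhood of the chain recurrent set, with no rate in terms of the smoothness. The idea of bounding $\Omega$ by the measure of the near-critical values is theirs. They estimate this measure by Yomdin's theorem \cite{yomdin}, which yields no decay at $p=d$. Our Lemma~\ref{lem:sard} yields the exact order at and below that endpoint.
\\
\textbf{(3)} For exact critical values ($\epsilon=0$), Bates \cite{bates} proved Sard's theorem in $C^{d-1,1}$, and Norton \cite{norton} proved it in the Zygmund class. Altaf and Cs\"ornyei \cite{ac} considered functions with $|f(x)-f(y)|\le\varphi(\norm{x-y})$ on a subset of $\R^d$. Using quantitative results on embeddings that do not shrink distances, they identified divergence of $\int_0\varphi^{-1/d}$ as the criterion for the image to be null. Our Lemma~\ref{lem:flat} is a finite-scale estimate of the same kind. We claim neither this integral nor any qualitative Sard criterion as new. Our contribution here is the two-sided rate at positive $\epsilon$ and its consequences for $GD$.
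\\
\textbf{(4)} The standard results on avoiding saddle points, such as \cite{pemantle} and \cite{jin}, use a negative eigenvalue of the Hessian and do not allow persistent adversarial errors. Theorem~\ref{thm:min} is closer to the principle of Ruelle \cite{ruelle} that small bounded random perturbations select attractors. It realizes this principle with vanishing step-sizes, a merely continuous gradient, and errors almost as large as the perturbation.

\section{Proof of stability and convergence}\label{sec:proof}
We first remove the noise by a standard averaging device, see \cite{wck}. Let $w_0=0$ and $w_{n+1}=(1-\gamma(n))w_n+\gamma(n)M_{n+1}$.

\begin{lemma}\label{lem:w}
$w_n\to0$.
\end{lemma}
\begin{proof}
Let $n\le l$ and $t(l)\le t(n)+2$. Then
\[
w_l=w_n\prod_{i=n}^{l-1}(1-\gamma(i))+\sum_{i=n}^{l-1}a_i\gamma(i)M_{i+1},\qquad a_i=\prod_{j=i+1}^{l-1}(1-\gamma(j)).
\]
The $a_i$ are non-decreasing and lie in $[0,1]$. Summation by parts gives $\norm{w_l}\le e^{-(t(l)-t(n))}\norm{w_n}+2\nu_n$. Apply this on consecutive blocks of duration between $1$ and $2$, and use $\nu_n\to0$.
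\end{proof}

Let $y(\cdot)$ be the linear interpolation of $y(t(n))=x_n+w_n$. All time derivatives below are right derivatives. For $t\in[t(n),t(n+1))$ we have $\dot y(t)=-(\nabla f(x_n)+\epsilon_n+u_n+w_n)$, so that
\begin{equation}\label{eq:e}
e(t):=\dot y(t)+\nabla f(y(t))=-\epsilon_n-u_n-w_n+\nabla f(y(t))-\nabla f(x_n).
\end{equation}
On a stable run $y$ is Lipschitz and $y(t)-x_n\to0$. Hence $e(t)=-\epsilon_n-u_n+o(1)$, and $\cL$ is the limit set of the curve $y$. In particular $\cL$ is compact and connected.

We will use the following observation on any run. Suppose that $s<s'$ and $f(y(s))<v<f(y(s'))$. At the last time $t\in(s,s')$ with $f(y(t))=v$, the derivative $\langle\nabla f(y(t)),e(t)\rangle-\norm{\nabla f(y(t))}^2$ of $f\circ y$ is non-negative. Therefore
\begin{equation}\label{eq:cross}
f(y(t))=v\quad\text{and}\quad\norm{\nabla f(y(t))}\le\norm{e(t)} .
\end{equation}
Arguments close to the next lemma appear in \cite{td} and \cite{blmp}.

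\begin{lemma}\label{lem:limit}
On a stable run the following hold.
\begin{itemize}
\item[(a)] For every $z\in\cL$ and $m>\epsilon$ there is $z'\in\cL\cap\cS_m$ with $\norm{z-z'}\le\Omega/(m-\epsilon)$.
\item[(b)] The interval $f(\cL)$, which has length $\Omega$, is contained in $f(\cL\cap\cS_\epsilon)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Fix $\epsilon'\in(\epsilon,m)$. At large times $\norm{e}\le\epsilon'$. If also $\norm{\nabla f(y)}\ge m$, expanding $\norm{e}^2$ gives
\[
-\langle\nabla f(y),\dot y\rangle\ge\tfrac12\bigl(\norm{\dot y}^2+m^2-\epsilon'^2\bigr)\ge(m-\epsilon')\norm{\dot y}.
\]
Take $s_i\to\infty$ with $y(s_i)\to z$, and let $s_i'\ge s_i$ be the first time at which $y\in\cS_m$. It is finite by the first inequality, since $f\circ y$ is bounded. Integration gives $(m-\epsilon')\norm{y(s_i)-y(s_i')}\le\Omega+o(1)$. Let $z'$ be a limit point of $y(s_i')$ and let $\epsilon'\downarrow\epsilon$.

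(b) If $\Omega=0$, then (a) gives $\cL\subseteq\cS_\epsilon$. Otherwise, every interior point $v$ of $f(\cL)$ is crossed upwards at arbitrarily large times. Passing to a limit in (\ref{eq:cross}) shows that $v\in f(\cL\cap\cS_\epsilon)$. The latter set is closed, so it also contains the endpoints.
\end{proof}

The next three lemmas bound the measure of the near-critical values. As in Morse's proof of Sard's theorem \cite{morse}, we treat separately the points where all derivatives are small. Write $Q=[0,1]^d$ and $Q^*=[-1,2]^d$. We use two classical results.

\medskip\noindent
$[$\textit{\textbf{Sobolev inequality}}$]$ $\norm{v}_{L^{d/(d-1)}}\le\norm{\nabla v}_{L^1}$ for every compactly supported Lipschitz function $v$ on $\R^d$.

\smallskip\noindent
$[$\textit{\textbf{Yomdin's polynomial estimate}}, \cite{yomdin}$]$ Let $P$ be a polynomial of degree at most $k$, let $Q'$ be a cube of side $t$, and let $\lambda>0$. Then $P(\{x\in Q'\mid\norm{\nabla P(x)}\le\lambda\})$ can be covered by $C$ intervals of length $\lambda t$.

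\begin{lemma}\label{lem:flat}
Let $E\subseteq Q$ be compact and let $0<s\le1$. Suppose that $\norm{\nabla f(x)}\le g(t)$ whenever $s\le t\le1$ and $d(x,E)\le t$. Then $|f(E)|\le C\,I(s)^{-d}$.
\end{lemma}
\begin{proof}
We may assume that $E\neq\emptyset$. Put $Y=f(E)$ and $\rho(x)=d(x,E)$.

\textit{Scales and weights.} Define $t_j$ by $g(t_j)=2^{-kj}$. Then $t_0=1$, and $t_{j+1}\le t_j/2$ because $g(t_j/2)\ge2^{-k}g(t_j)$. Let $N$ be the last index with $t_N\ge s$. Put $U_j=\{\rho<t_j\}$, $V_j=U_j\setminus U_{j+1}$ for $j<N$, and $V_N=U_N$. For $0\le j\le N$ define $W_j=\sum_{i=j}^N2^{j-i}\mathbf 1_{V_i}$. Since $\norm{\nabla f}\le g(t_i)$ on $V_i$,
\begin{equation}\label{eq:W}
\norm{\nabla f}\le g(t_j)W_j\ \text{ on }U_j,\qquad\qquad\sum_{i=j}^NW_i\le2\cdot\mathbf 1_{U_j}.
\end{equation}
Let $\ell_j$ be the power of two in $[\varphi(t_j),2\varphi(t_j))$, so that $\ell_{j+1}\le\ell_j/2$. Let $\mathcal D_j$ be the partition of $\R$ into half-open dyadic intervals of length $\ell_j$. For $J\in\mathcal D_j$, write $3J$ and $5J$ for its concentric enlargements, and set
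\[
a(J)=\int_{f^{-1}(5J)}W_j\,dx,\qquad B(J)=\sum_{i=j+1}^N\ \sum_{J'\in\mathcal D_i,\ J'\subseteq J}a(J'),\qquad A(J)=a(J)+B(J).
\]
In each generation a real number belongs to five of the intervals $5J'$. Also, $5J'\subseteq3J$ for every $J'$ that occurs in $B(J)$. Hence (\ref{eq:W}) gives
\begin{equation}\label{eq:budget}
B(J)\le10\,|U_{j+1}\cap f^{-1}(3J)|\quad(j<N),\qquad\sum_{J\in\mathcal D_0}A(J)\le10\,|U_0|\le10\cdot3^d .
\end{equation}

\textit{The gain at one scale.} We claim that if $J\in\mathcal D_j$ meets $Y$, then
\begin{equation}\label{eq:gain}
a(J)\ge c\bigl(t_jB(J)^{1-1/d}+t_j^d\bigr).
\end{equation}
Pick $x\in E$ with $f(x)\in J$. The ball of radius $t_j/2$ about $x$ lies in $U_j\cap f^{-1}(3J)$. For $j=N$ this proves (\ref{eq:gain}), since $B(J)=0$ and $W_N=1$ on $U_N$.

For $j<N$, let $\chi$ equal $1$ on $[0,t_{j+1}]$, vanish on $[t_j,\infty)$, and be affine in between. Let $\psi=\max\{0,1-d(\cdot,3J)/\ell_j\}$, and put $v=\chi(\rho)\psi(f)$. The slope of $\chi$ is at most $2/t_j$ in absolute value, and $g(t_j)/\ell_j\le1/t_j$. So (\ref{eq:W}) gives
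\[
\norm{\nabla v}\le\frac3{t_j}\,W_j\,\mathbf 1_{f^{-1}(5J)}\quad\text{almost everywhere.}
\]
By the Sobolev inequality, $\norm{v}_{L^{d/(d-1)}}\le3a(J)/t_j$. On the other hand, $v\ge1/2$ on the ball above, and by (\ref{eq:budget}) $v=1$ on a set of measure at least $B(J)/10$. This proves (\ref{eq:gain}).

\textit{Adding the gains.} For $b,t\ge0$ and $0<c_1\le1$ we have $(b+c_1t)^d\le b^d+2^dc_1(tb^{d-1}+t^d)$. Thus (\ref{eq:gain}) implies, for some $c_1=c_1(d)>0$,
\[
A(J)^{1/d}\ge B(J)^{1/d}+c_1t_j\ge B(J)^{1/d}+c_1t_j\ell_j^{-1/d}|Y\cap J|^{1/d}.
\]
The inequality between the outer terms is trivially true when $J$ misses $Y$. Since $B(J)$ is the sum of $A(J')$ over the children $J'\in\mathcal D_{j+1}$ of $J$, downward induction on $j$ gives
\[
A(J)\ge\Bigl(c_1\sum_{i=j}^Nt_i\ell_i^{-1/d}\Bigr)^d|Y\cap J| .
\]
Next,
\[
\int_{t_{i+1}}^{t_i}(tg(t))^{-1/d}\,dt\le2\,g(t_{i+1})^{-1/d}\,t_i^{1-1/d}\le C\,t_i\ell_i^{-1/d}.
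\]
As $t_{N+1}<s$ and $t_0=\ell_0=1$, it follows that $I(s)\le C\sum_{i=0}^Nt_i\ell_i^{-1/d}$. Summing the lower bound for $A(J)$ over $J\in\mathcal D_0$ and using (\ref{eq:budget}) completes the proof.
\end{proof}

We need an elementary fact about polynomials $P$ of degree at most $k$. There are an integer $b\ge2$ and a number $c_0>0$, depending only on $d$ and $k$, with the following property. If $Q'$ is a cube of side $t$ and $x\in Q'$, then
\begin{equation}\label{eq:poly}
\norm{\nabla P}\ge c_0\max_{1\le j\le k}t^{j-1}\norm{D^jP(x)}
\end{equation}
throughout one of the $b^d$ closed subcubes of side $t/b$. To see this, scale to $t=1$ and let $G=\max_{Q'}\norm{\nabla P}$. By equivalence of norms in finite dimension, $\norm{D^jP}\le CG$ on $Q'$ for all $j\ge1$. So, for large $b$, $\norm{\nabla P}\ge G/2$ on a subcube containing a point where $G$ is attained.

Put $K_0=(1+d^{k/2})/c_0$. Call a point $x$ \textit{$t$-flat} if $t^{j-1}\norm{D^jf(x)}\le K_0g(t)$ for $1\le j\le k$. Since $g(t)/t^{j-1}$ is increasing, an $s$-flat point is $t$-flat for every $t\ge s$.

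\begin{lemma}\label{lem:nonflat}
There is $\eta=\eta(d,k)>0$ such that the following holds. If $[f]_{Q^*}\le1$, $0<t\le s\le1$, and $Z$ is the set of points of $Q\cap\cS_{g(t)}$ that are not $s$-flat, then $|f(Z)|\le C\varphi(t)\,t^{-d}(t/s)^\eta$.
\end{lemma}
\begin{proof}
For any cube $Q'\subseteq Q$ of side at most $t$,
\begin{equation}\label{eq:onecube}
|f(Q'\cap\cS_{g(t)})|\le C\varphi(t).
\end{equation}
Indeed, let $P$ be the Taylor polynomial at a point of $Q'$. By (\ref{eq:taylor}), $\norm{\nabla P}\le Cg(t)$ and $|f-P|\le C\varphi(t)$ on $Q'\cap\cS_{g(t)}$. Yomdin's estimate now gives (\ref{eq:onecube}).

Subdivide $Q$ repeatedly into $b^d$ equal cubes. Suppose that a cube of side $t'\in(t,s]$ contains a point $x\in Z$. Then $x$ is not $t'$-flat. By (\ref{eq:poly}) and (\ref{eq:taylor}), on one child of this cube
\[
\norm{\nabla f}>c_0K_0g(t')-d^{k/2}g(t')=g(t')\ge g(t).
\]
That child misses $Z$. Let $i_0$ and $i_1$ be the least integers with $b^{-i_0}\le s$ and $b^{-i_1}\le t$, and define $\eta$ by $b^{-\eta}=1-b^{-d}$. Then $Z$ is covered by at most
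\[
b^{di_0}(b^d-1)^{i_1-i_0}=b^{di_1}b^{-\eta(i_1-i_0)}\le C\,t^{-d}(t/s)^\eta
\]
cubes of side $b^{-i_1}$. Apply (\ref{eq:onecube}) to each of them.
\end{proof}

\begin{lemma}\label{lem:sard}
If $[f]_{Q^*}\le1$ and $0\le\epsilon\le1$, then $|f(Q\cap\cS_\epsilon)|\le C\,\Psi(\epsilon)$.
\end{lemma}
\begin{proof}
By continuity of $\Psi$ we may assume that $\epsilon=g(r)$ with $r>0$. If $I(r)\le2$, use (\ref{eq:onecube}) with $t=1$. Otherwise choose $s\in(r,1)$ with $I(s)=I(r)/2$, and let $E$ be the compact set of $s$-flat points of $Q$. By (\ref{eq:taylor}), $\norm{\nabla f(x)}\le(kK_0+1)g(t)$ whenever $s\le t\le1$ and $d(x,E)\le t$. Lemma~\ref{lem:flat}, applied to $f/(kK_0+1)$, gives $|f(E)|\le C\,I(r)^{-d}$.

Put $\beta=\eta/d$. We have $\int_r^s\varphi^{-1/d}=I(r)/2$ and $\int_r^s\beta t^{\beta-1}s^{-\beta}\,dt\le1$. Hence some $t\in[r,s]$ satisfies $\varphi(t)^{-1/d}\ge\frac12I(r)\beta t^{\beta-1}s^{-\beta}$, that is,
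\[
\varphi(t)\,t^{-d}(t/s)^\eta\le(2/\beta)^dI(r)^{-d}.
\]
Since $\epsilon\le g(t)$, Lemma~\ref{lem:nonflat} with this $t$ gives $|f((Q\cap\cS_\epsilon)\setminus E)|\le C\,I(r)^{-d}$.
\end{proof}

The last lemma describes the effect of probing on the limit set.

\begin{lemma}\label{lem:probe}
Assume (B5). Almost every stable run has the following property. Whenever a function $h\in C^1(\R^d)$ attains its minimum over $\cL$ at a point $z$,
\begin{equation}\label{eq:normal}
\langle\nabla h(z),\nabla f(z)\rangle\le-(\sigma-\epsilon)\norm{\nabla h(z)} .
\end{equation}
\end{lemma}
\begin{proof}
Fix countable bases of non-empty open sets for $\R^d$ and for the sphere of radius $\sigma$. Let $U$ and $V$ belong to these bases, and let $\alpha\in(0,1/2)$ be rational. Let $H_n$ be the event that $u_i\in V$ for all $i$ with $t(n)+\alpha\le t(i)\le t(n)+1$. Take $n$ large. Given $\mathcal F_n$, the signal lies in $V$ at the first such index with probability at least $(1-e^{-\alpha})\pi(V)$. It is then kept up to the last such index with probability at least $e^{-2}$. Thus $P(H_n\mid\mathcal F_n)\ge p_0$ for a constant $p_0>0$.

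Let $G_N=\bigcup_{n\ge N}(\{x_n\in U\}\cap H_n)$. On the event that $x_n\in U$ infinitely often, $\limsup_nP(G_N\mid\mathcal F_n)\ge p_0$. By L\'evy's zero-one law, $G_N$ occurs almost surely on this event. So, outside one null set, the following holds for all $U,V,\alpha$: if $x_n\in U$ infinitely often, then $\{x_n\in U\}\cap H_n$ occurs infinitely often.

Fix a stable run outside this null set, and suppose that (\ref{eq:normal}) fails. Then $\nabla h(z)\ne0$. With $u^*=\sigma\nabla h(z)/\norm{\nabla h(z)}$ we have $\langle\nabla h(z),\nabla f(z)+u^*+v\rangle>0$ for all $\norm{v}\le\epsilon$. By continuity there are $\kappa>0$ and a basic set $V\ni u^*$ such that
\[
\langle\nabla h(x),\nabla f(x)+u+v\rangle\ge\kappa\qquad\text{if }\norm{x-z}\le\kappa,\ u\in V,\ \norm{v}\le\epsilon+\kappa .
\]
Choose $T\in(0,1)$ so that $y$ moves by at most $\kappa/2$ in time $T$. Take a rational $\alpha<\min\{T,\kappa\}/4$ and a basic set $U\ni z$ of diameter less than $\alpha$. Since $z\in\cL$, there are arbitrarily large $n$ for which $x_n\in U$ and $H_n$ occurs. For such $n$ we have $\norm{y(t(n))-z}\le2\alpha$, so $y$ stays within $\kappa$ of $z$ during $[t(n),t(n)+T]$. By (\ref{eq:e}), $(h\circ y)'\le-\kappa$ on $[t(n)+2\alpha,t(n)+T]$. Therefore
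\[
h(y(t(n)+T))\le h(z)+K_1\alpha-\kappa(T-2\alpha),
\]
where $K_1$ does not depend on $n$ or $\alpha$. For small $\alpha$ the right side is below $h(z)-\kappa T/2$. A limit point of the points $y(t(n)+T)$ belongs to $\cL$, and this contradicts the minimality of $h(z)$.
\end{proof}

\subsection{Main results}\label{sec:main}
We begin with stability.

\begin{theorem}\label{thm:stab}
There is a constant $C_d$, depending only on $d$, with the following property. Assume (B1)--(B3) and
\begin{equation}\label{eq:growth}
\limsup_{R\to\infty}\ \frac{(\log R)^d}{R^2}\,\min_{\norm{x}=R}f(x)>C_d\Lambda_\infty .
\end{equation}
Then every run of (\ref{eq:gd}) is stable, whatever the value of $\epsilon$.
\end{theorem}
\begin{proof}
Let $L$ be a Lipschitz constant of $\nabla f$ and put $m=2\epsilon+2$. By (\ref{eq:e}), $\norm{e}\le\norm{\epsilon_n}+(1+L)\norm{w_n}+L\gamma(n)\norm{\dot y}$. So, after some time $T_0$,
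\[
\norm{e}\le\epsilon+1+\tfrac14\bigl(\norm{e}+\norm{\nabla f(y)}\bigr).
\]
At such times $\norm{\nabla f(y)}\le\norm{e}$ implies $y\in\cS_m$. Suppose that the run is unbounded. For $R>\norm{y(T_0)}$, apply (\ref{eq:cross}) between $T_0$ and the first later time at which $\norm{y}=R$. This gives
\begin{equation}\label{eq:climb}
\min_{\norm{x}=R}f(x)-f(y(T_0))\le\bigl|f(\cS_m\cap\{\norm{x}\le R\})\bigr| .
\end{equation}

To bound the right side, take $k=d-1$ and $\omega(t)=t$. Cover $\{1/2\le\norm{x}\le1\}$ by $C$ cubes $a+\lambda Q$, with $\lambda=\lambda(d)\le1$, such that $a+\lambda Q^*\subseteq\{\norm{x}\ge1/4\}$. For $\varrho\ge4$, (B3) shows that
\[
\tilde f(x)=\frac{f(\varrho(a+\lambda x))}{4^{d-2}\Lambda_\infty\varrho^2}
\]
satisfies $[\tilde f]_{Q^*}\le1$. Points of $\cS_m$ correspond to points where $\norm{\nabla\tilde f}\le m/(\Lambda_\infty\varrho)$. By Lemma~\ref{lem:sard}, for all large $\varrho$,
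\[
\bigl|f(\cS_m\cap\{\varrho/2\le\norm{x}\le\varrho\})\bigr|\le C\Lambda_\infty\varrho^2(\log\varrho)^{-d}.
\]
Sum this over those $\varrho=R,R/2,R/4,\dots$ that are at least $\sqrt R$. The remaining points lie in the ball of radius $\sqrt R$, on which $f$ varies by $O(R)$. So for large $R$ the right side of (\ref{eq:climb}) is at most $C_d\Lambda_\infty R^2(\log R)^{-d}$, for a suitable $C_d$. This contradicts (\ref{eq:growth}).
\end{proof}

Next we determine the size of the neighborhood to which a stable run converges.

\begin{theorem}\label{thm:rate}
Assume (B1), (B2) and (B4). Let $R$ be a positive integer and let $\Lambda>0$ satisfy $\Lambda\ge\max\{[f]_{Q_{R+1}},\epsilon\}$. Every stable run with $\cL\subseteq Q_R$ has the following properties.
\begin{itemize}
\item[(i)] $\Omega\le\Delta:=CR^d\Lambda\,\Psi(\epsilon/\Lambda)$.
\item[(ii)] For every $m>\epsilon$, $\limsup_nd(x_n,\cS_m\cap Q_R)\le\Delta/(m-\epsilon)$.
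\item[(iii)] Given $\delta>0$, let $m>0$ be such that $\cS_m\cap Q_R\subseteq N^{\delta/2}(\cS)$. If $\epsilon\le m/2$ and $\Delta\le\delta m/4$, then $\cL\subseteq N^\delta(\cS)$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:limit}(b), $\Omega\le|f(Q_R\cap\cS_\epsilon)|$. Split $Q_R$ into $(2R)^d$ unit cubes and apply Lemma~\ref{lem:sard} to $f/\Lambda$ on each. This proves (i). Part (ii) follows from (i) and Lemma~\ref{lem:limit}(a), and (iii) follows from (ii). A number $m$ as in (iii) exists by compactness.
\end{proof}

\begin{corollary}\label{cor}
Suppose that $f\in C^{d-1,1}$ and $\epsilon>0$ in Theorem~\ref{thm:rate}. Then $\Omega\le CR^d\Lambda(1+\log(\Lambda/\epsilon))^{-d}$. With $m$ as in (iii), we have $\cL\subseteq N^\delta(\cS)$ as soon as
\[
\epsilon\le\epsilon(\delta):=\min\Bigl\{\frac m2,\ \Lambda\exp\Bigl(-CR\Bigl(\frac{\Lambda}{\delta m}\Bigr)^{1/d}\Bigr)\Bigr\}.
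\]
If $d=2$, then also $\limsup_n\norm{\nabla f(x_n)}\le CR\Lambda/(1+\log(\Lambda/\epsilon))$.
\end{corollary}
\begin{proof}
Here $\Psi(\epsilon)=(1+\frac1{d-1}\log\frac1\epsilon)^{-d}$, which gives the first two claims. For $d=2$, the gradient is $\Lambda$-Lipschitz on $Q_R$. Part (ii) with $m=\epsilon+\sqrt{\Lambda\Delta}$ gives $\norm{\nabla f}\le\epsilon+2\sqrt{\Lambda\Delta}$ on $\cL$. Finally, $\epsilon\le\Lambda/(1+\log(\Lambda/\epsilon))$.
\end{proof}

Under the hypothesis of \cite{rb} we have $\cS=\cM$, so these are explicit tolerances for convergence to $N^\delta(\cM)$. We now drop that hypothesis.

\begin{theorem}\label{thm:min}
Assume (B1), (B2) and (B5), with $\sigma>\epsilon$.
\begin{itemize}
\item[(i)] On almost every stable run, each point $z$ that minimizes $f$ over $\cL$ is a local minimum of $f$ on $\R^d$. In fact $z$ minimizes $f$ over its connected component in the open set $\{\norm{\nabla f}<\sigma-\epsilon\}$. In particular $\liminf_nd(x_n,\cM)=0$ and $\liminf_nf(x_n)\in f(\cM)$.
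\item[(ii)] Assume also (B6). Given $\delta,R>0$ there is $\sigma(\delta)>0$, depending only on $f$, $\delta$ and $R$, such that for $\epsilon<\sigma\le\sigma(\delta)$ almost every stable run with $\cL\subseteq Q_R$ satisfies $\cL\subseteq N^\delta(\cM)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Taking $h=f$ in (\ref{eq:normal}) shows that $\nabla f(z)=0$. Next let $a\notin\cL$, and let $z_a$ be a point of $\cL$ nearest to $a$. Taking $h(x)=\norm{x-a}^2$ shows that $\norm{\nabla f(z_a)}\ge\sigma-\epsilon$. If $a$ tends to a boundary point of $\cL$, then $z_a$ tends to the same point. Hence $\norm{\nabla f}\ge\sigma-\epsilon$ on the boundary of $\cL$.

Let $W$ be the component of $\{\norm{\nabla f}<\sigma-\epsilon\}$ that contains $z$. It is open and connected, it meets $\cL$, and it misses the boundary of $\cL$. So $W\subseteq\cL$, and $z$ minimizes $f$ over $W$.

(ii) Suppose that the claim is false. Then there are amplitudes $\sigma_i\to0$ and corresponding runs, satisfying (i), whose limit sets $\cL_i\subseteq Q_R$ contain points $a_i$ with $d(a_i,\cM)\ge\delta$. Let $z_i\in\cL_i\cap\cM$ and $W_i$ be as in (i). Along a subsequence, $\cL_i$ converges in the Hausdorff metric to a compact connected set $\cL_\infty$, while $a_i\to a\in\cL_\infty$ and $z_i\to z\in\cL_\infty$.

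Lemma~\ref{lem:limit} applies to the $i$th run with error bound $2\sigma_i$. Part (b) of that lemma gives $f(\cL_\infty)\subseteq f(\cS)$. By (B6), the interval $f(\cL_\infty)$ is a point, so the oscillations of the runs tend to zero. Part (a) then gives $\cL_\infty\subseteq\cS_m$ for every $m>0$. Thus $\cL_\infty$ lies in one component $K$ of $\cS$.

Since $a\in K\setminus\cM$ and $z_i\to z\in K$, (B6) shows that $z_i\in K$ for large $i$. As $K$ is connected and consists of critical points, $K\subseteq W_i$. Further, $f$ is constant on $K$, because $f(K)$ is an interval in $f(\cS)$. So every point of $K$ minimizes $f$ over the open set $W_i$. This contradicts $a\notin\cM$.
\end{proof}

\begin{remark}\label{rem:rb}
If $\cS_1$ is bounded and the total error bound is at most $1/2$, then $R$ can be chosen from $f$ alone. Indeed, by Lemma~\ref{lem:limit}, $\cL$ lies within distance $2\,\mathrm{diam}f(\cS_1)$ of $\cS_1$.

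This is the case under assumptions (A1)--(A4) of \cite{rb}. Their (A3) says that the inclusion $\dot x\in-G_\infty(x)$, obtained by rescaling at infinity, has a compact attractor in $\{\norm{x}<a\}$ that attracts $\{\norm{x}\le a\}$. Their (A4) implies that any limit of $\nabla f(c_nv_n)/c_n$, with integers $c_n\uparrow\infty$ and $v_n\to v$, lies in $G_\infty(v)$. An unbounded sequence in $\cS_1$ would give a point $v$ with $\norm{v}=a$ and $0\in G_\infty(v)$. This contradicts (A3).

Theorem~1 of \cite{rb} states that (\ref{eq:gd0}) is stable under (A1)--(A4). So, with probing, its stability and convergence to $N^\delta(\cM)$ hold with (B6) in place of the assumption on the chain recurrent set.
\end{remark}

\subsection{Implementing GD methods using SPSA}
Let $\nabla f$ be $L$-Lipschitz and let $\sum_n\gamma(n)^2<\infty$. Let $\xi_n$ be uniform on $\{-1,1\}^d$ and independent of the past. The $SPSA$ estimate with constant sensitivity parameter $\lambda$ is
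\[
\frac{f(x_n+\lambda\xi_n)-f(x_n-\lambda\xi_n)}{2\lambda}\,\xi_n=\nabla f(x_n)+M_{n+1}+\epsilon_n ,
\]
where $M_{n+1}=\langle\xi_n,\nabla f(x_n)\rangle\xi_n-\nabla f(x_n)$. Taylor's formula gives $\norm{\epsilon_n}\le Ld^{3/2}\lambda/2$. The martingale $\sum_n\gamma(n)M_{n+1}$ converges on almost every stable run, so (B2) holds there. Theorem~\ref{thm:rate} then turns a target radius $\delta$ into a choice of $\lambda$ whenever $\Psi(0)=0$. Theorem~\ref{thm:min} applies once a signal of amplitude $\sigma>Ld^{3/2}\lambda/2$ is added. The signal costs no extra evaluations of $f$.

\section{Optimality results}\label{sec:opt}
Our examples contain a long path along which $f$ rises although $\nabla f$ is very small. The errors can drive the iterates up such a path. The construction is a quantitative form of Whitney's example \cite{whitney}; its relevance to chain recurrence was shown by Hurley \cite{hurley}. Fix a smooth non-decreasing function $\theta$ with $\theta=0$ on $(-\infty,-1]$, $\theta=1$ on $[1,\infty)$, and $\theta'>0$ on $[-1/2,1/2]$. Coordinates are written as superscripts.

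\begin{lemma}\label{lem:ramp}
Let $0<\epsilon\le1$ and $\varphi^{-1}(\Psi(\epsilon))\le\tau\le1$. There are $h\ge c\Psi(\epsilon)$ and $F\in C^k(\R^d)$ with the following properties.
\begin{itemize}
\item[(a)] $0\le F\le h$, $\norm{D^jF}\le1$ for $0\le j\le k$, and $[F]_{\R^d}\le1$.
\item[(b)] $F(x)=h\,\theta(x^1/\tau)$ outside a compact subset of $(-3,3)^d$.
\item[(c)] $\norm{\nabla F}\le\epsilon/3$ on a polygonal path in $Q_3$ that joins $\{x^1=-3\}$ to $\{x^1=3\}$.
\end{itemize}
\end{lemma}
\begin{proof}
\textit{Scales.} Let $r=g^{-1}(\epsilon)$ and $H=\kappa\Psi(\epsilon)$, where $\kappa=\kappa(d,k)\le1$ is chosen below. Define $\tau_n$ by $\varphi(\tau_n)=3^{-dn}H$, and let $N\ge1$ be the least positive index with $\tau_N\le r$. Put $a=\sum_{n=1}^N2\cdot3^{n-1}\tau_n$. We have $\tau_{n+1}\le q\tau_n$ with $q=3^{-d/(k+1)}$. Hence
\[
(1-q)\sum_{n=0}^{N-2}3^n\tau_n\le H^{1/d}\sum_{n=0}^{N-2}\int_{\tau_{n+1}}^{\tau_n}\varphi^{-1/d}\le H^{1/d}I(r)=\kappa^{1/d}.
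\]
If $N\ge2$, this gives $a\le13\kappa^{1/d}/(1-q)$. If $N=1$, then $a=2\tau_1\le2\kappa^{1/(k+1)}$. Choose $\kappa$ so that $a\le1$ in both cases.

\textit{Peano's ordering.} The grid $\{0,\dots,3^N-1\}^d$ can be listed from the origin to the opposite corner so that consecutive points are neighbors and every triadic subcube is listed consecutively. We recall the construction. List $\{0,1,2\}^d$ in serpentine order, with the first coordinate changing most slowly. When coordinate $i$ of a point $p$ is the next to change, all later coordinates are even, and coordinate $i$ increases exactly when $\sum_{j\ne i}p^j$ is even. In the subcube indexed by $p$, use the ordering for $N-1$, reflected in each coordinate $i$ for which $\sum_{j\ne i}p^j$ is odd. A step of $p$ in direction $i$ preserves the orientation of coordinate $i$, which agrees with the step, and reverses the other orientations. So the last point of each subcube neighbors the first point of the next.

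\textit{The path.} For $1\le m<3^N$, let $l(m)$ be the least $l$ such that $3^{N-l}$ divides $m$. Set $X(0)=0$ and $X(m)=X(m-1)+\tau_{l(m)}$, so that $X(3^N-1)=a$. Apply $X$ to every coordinate of the grid and join consecutive points by segments. This gives a path $\Gamma\subseteq[0,a]^d$ from $0$ to $(a,\dots,a)$. Define $v:\Gamma\to\R$ to be $i\,3^{-dN}H$ at the $i$th vertex, $0\le i<3^{dN}$, and affine on the edges. Its final value $H'$ lies in $[H/2,H]$.

We claim that for $x,x'\in\Gamma$ and $1\le n\le N$,
\begin{equation}\label{eq:near}
\norm{x-x'}<\tau_n\quad\Longrightarrow\quad|v(x)-v(x')|\le2\varphi(\tau_n).
\end{equation}
Divide the numbers $X(m)$ into $3^n$ consecutive groups of equal size, and call their convex hulls \textit{blocks}. The open gaps between blocks have length at least $\tau_n$. No whole gap lies between $x^i$ and $x'^i$. So there is a block $J_i$ such that both numbers lie in $J_i$ or in the gaps bordering it.

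The box $\prod_iJ_i$ contains an endpoint of any edge through $x$. Indeed, the coordinates that are constant on the edge are not in gaps, so they lie in the corresponding $J_i$. The remaining coordinate runs over an interval $[X(m-1),X(m)]$ that meets $J_i$ or a bordering gap, and such an interval has an endpoint in $J_i$. The same holds for $x'$. The $3^{d(N-n)}$ vertices in the box are consecutive along $\Gamma$. Hence $|v(x)-v(x')|\le(3^{d(N-n)}+1)3^{-dN}H$, which proves (\ref{eq:near}).

We always have $|v(x)-v(x')|\le\varphi(\tau_0)$, and $\varphi(\tau_n)=3^d\varphi(\tau_{n+1})$. It follows that
\begin{equation}\label{eq:holder}
|v(x)-v(x')|\le2\cdot3^d\varphi(\norm{x-x'})
\end{equation}
whenever $\norm{x-x'}\ge\tau_N$. Let $Z_0$ be a maximal subset of $\Gamma$ that contains both endpoints and whose points are at mutual distance at least $\tau_N$. Prolong $\Gamma$ by two segments parallel to the first axis, from $0$ to $\{x^1=-3\}$ and from $(a,\dots,a)$ to $\{x^1=3\}$. Set $v=0$ on the first segment and $v=H'$ on the second. Let $Z$ be the union of $Z_0$ and these segments. Projection onto $[0,a]^d$ maps $Z$ to $Z_0$, preserves $v$, and does not increase distances. So (\ref{eq:holder}) holds for all $x,x'\in Z$.

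\textit{Extension.} Put $\rho(x)=d(x,Z)$. Take a Whitney partition of unity $\{\beta_i\}$ on $\R^d\setminus Z$, see \cite[Chapter VI]{stein}. The $\beta_i$ are smooth and non-negative, at most $C$ of their supports contain any given point, and $\norm{D^j\beta_i}\le C\rho^{-j}$ for $j\le k+1$. There are also points $p_i\in Z$ with $\norm{x-p_i}\le C\rho(x)$ on the support of $\beta_i$. Set $F_1=\sum_i\beta_iv(p_i)$ off $Z$ and $F_1=v$ on $Z$. Then $0\le F_1\le H'$.

By (\ref{eq:holder}), $|F_1(x)-v(p)|\le C\varphi(\norm{x-p})$ for all $p\in Z$. Subtracting the value of $v$ at a nearest point of $Z$ before differentiating gives
\[
\norm{D^jF_1}\le C\rho^{k-j}\omega(\rho)\quad\text{off }Z,\qquad1\le j\le k+1 .
\]
Hence $F_1\in C^k$, and its derivatives of orders $1,\dots,k$ vanish on $Z$. Also $[F_1]_{\R^d}\le C$. To check this, use the bound for $j=k$ at both points when $\norm{x-x'}\ge\rho(x)/2$. Otherwise use the bound for $j=k+1$ and the monotonicity of $\omega(t)/t$.

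Let $F_2(x)=H'\theta(x^1/\tau)$. Since $H'\le\varphi(\tau)$, we have $\norm{D^jF_2}\le C\tau^{k-j}\omega(\tau)$ for $j\le k+1$, and so $[F_2]_{\R^d}\le C$. Fix a smooth function $\zeta:\R^d\to[0,1]$ that equals $1$ near $Q_2$ and has compact support in $(-3,3)^d$. Put $F_3=\zeta F_1+(1-\zeta)F_2$. Its derivatives up to order $k$ and its seminorm are bounded by some $C_1=C_1(d,k)\ge1$. Near a point of $Z\setminus Q_2$, the function $F_2$ is constant and equal to the value of $v$ there. So the derivatives of $F_3$ of orders $1,\dots,k$ vanish on all of $Z$.

Take $F=F_3/(3C_1)$ and $h=H'/(3C_1)$. Then (a) and (b) hold. Every point of the prolonged path is within $\tau_N\le r$ of $Z$, so (\ref{eq:taylor}) gives (c).
\end{proof}

\begin{theorem}\label{thm:opt}
Fix any step-sizes satisfying (B1), and let $M_{n+1}=0$.
\begin{itemize}
\item[(i)] There is a function $f$ satisfying (B3), with $f(x)\ge c\norm{x}^2/\log^d\norm{x}$ for large $\norm{x}$, such that for every $\epsilon>0$ some run has $\norm{\epsilon_n}\le\epsilon$ for all $n$, $\epsilon_n\to0$, and $\norm{x_n}\to\infty$.
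\item[(ii)] Let $k$ and $\omega$ be arbitrary, let $0<\epsilon\le1$, and let $\varphi^{-1}(\Psi(\epsilon))\le\tau\le1$. There is $f\in C^{k,\omega}$, with $[f]_{Q_6}\le1$ and $f(x)=\norm{x}^2/2$ outside a ball, that admits a run in $Q_5$ with $\norm{\epsilon_n}\le\epsilon$ for all $n$ and $\Omega\ge c\Psi(\epsilon)$. This run has a limit point $z_*$ such that $\norm{\nabla f(x)}\ge c\Psi(\epsilon)/\tau$ whenever $\norm{x-z_*}\le\tau/2$.
\item[(iii)] If $\sigma\le\epsilon$ in (B5), then every critical point is the limit of a run.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Take $k=d-1$ and $\omega(t)=t$. For $j\ge1$, let $F_j$ and $h_j$ be given by Lemma~\ref{lem:ramp} with $\tau=1$ and with $4^{-j}$ in place of $\epsilon$. Then $h_j\ge cj^{-d}$. Put $\Phi(x)=12d\,(\norm{x}-1,x^2,\dots,x^d)$ and
\[
f(x)=\sum_{j\ge1}4^jF_j\bigl(\Phi(2^{-j}x)\bigr).
\]
The $j$th term varies only in the shell where $2^{-j}\norm{x}$ is within $1/(4d)$ of $1$. It equals $0$ on the inner side of the shell and $4^jh_j$ on the outer side. The shells are disjoint. On the $j$th shell, $\norm{D^lf}\le C2^{j(2-l)}$ almost everywhere for $1\le l\le d$. So (B3) holds. All terms are non-negative, and hence $f(x)\ge4^jh_j$ for $\norm{x}\ge2^{j+1}$. This gives the stated growth.

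The map $\Phi$ has a smooth inverse branch on $Q_3$, with values in $\{x^1>0\}$. Pulling back the path of Lemma~\ref{lem:ramp}(c) gives a path of finite length across the $j$th shell, on which $\norm{\nabla f}\le C2^{-j}$. The closed region between two consecutive shells is connected, and $\nabla f=0$ there. Joining the pieces gives a curve $z(s)$, parametrized by arclength, such that $\norm{z(s)}\to\infty$ and $\nabla f(z(s))\to0$.

Choose $s_0$ so that $\norm{\nabla f(z(s))}\le\epsilon/2$ for $s\ge s_0$. Put $s_{n+1}=s_n+\gamma(n)\epsilon/(2+2t(n))$ and $x_n=z(s_n)$. Then $s_n\to\infty$, and the errors
\begin{equation}\label{eq:deferr}
\epsilon_n=-\nabla f(x_n)-(x_{n+1}-x_n)/\gamma(n)
\end{equation}
are bounded by $\epsilon$ and tend to zero.

(ii) Let $F$ be given by Lemma~\ref{lem:ramp}. Use a smooth cutoff to define $f$ equal to $F$ on $Q_7$ and to $\norm{x}^2/2$ outside $Q_8$. Close the path of the lemma into a loop by three segments. The first runs within $\{x^1=3\}$ to $(3,5,0,\dots,0)$. The second runs from there to $(-3,5,0,\dots,0)$. The third returns to the start within $\{x^1=-3\}$. On the first and third segments $\nabla f=0$. On the second, $-\nabla f$ is a non-negative multiple of the direction of travel.

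Traverse the loop with speed $\epsilon/3+\norm{\nabla f}$ on the second segment and with speed $\epsilon/3$ elsewhere. This gives a periodic Lipschitz curve $z(t)$ with $\nabla f(z(0))=0$ and $\norm{\dot z+\nabla f(z)}\le2\epsilon/3$. Put $x_n=z(\max\{t(n)-t(n_0),0\})$. Since $\nabla f\circ z$ is uniformly continuous and $\gamma(n)\to0$, the errors (\ref{eq:deferr}) are bounded by $\epsilon$ if $n_0$ is large. The limit set is the whole loop, so $\Omega\ge h$. The last claim follows from Lemma~\ref{lem:ramp}(b) with $z_*=(0,5,0,\dots,0)$.

(iii) Start at the critical point and take $\epsilon_n=-u_n$.
\end{proof}

Part (i) shows that only the value of $C_d$ can be improved in (\ref{eq:growth}). Part (ii) shows that $\Psi$ is the exact worst-case order in Theorem~\ref{thm:rate}(i). It also shows that reaching distance $\delta$ from $\cS_m$ requires $\delta m\ge c\Psi(\epsilon)$ for the range of $\delta=\tau/2$ considered, which matches Theorem~\ref{thm:rate}(ii). For Lipschitz gradients in the plane, the choice $\tau=\Psi(\epsilon)^{1/2}$ gives $\limsup_n\norm{\nabla f(x_n)}\ge c/(1+\log(1/\epsilon))$, which matches Corollary~\ref{cor}. Part (iii) shows that $\sigma>\epsilon$ is necessary in Theorem~\ref{thm:min}.

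\section{Extensions and conclusions}
For $GD$ with non-diminishing, bounded errors, we have found the order of growth that guarantees stability, the exact order of the asymptotic oscillation in every class $C^{k,\omega}$, and the probing amplitude needed to pass from the critical set to the minimum set. The three main theorems allow Kushner--Clark noise and do not require square-summable step-sizes.

Several questions remain. Our constants depend on the dimension and have not been optimized. The optimality of $\Psi$ is in the worst case over a smoothness class, and a particular objective may behave much better. Theorem~\ref{thm:min} is asymptotic, and it would be useful to bound the time that the probing signal needs to move the iterates away from a degenerate saddle point.

\begin{thebibliography}{99}
\bibitem{ac} I. Altaf and M. Cs\"ornyei. On the modulus of continuity of functions whose image has positive measure, and metric embeddings into $\R^d$ without shrinking. arXiv:2504.06488, 2025.
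\bibitem{bates} S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. \textit{Proc. Amer. Math. Soc.}, 117:279--283, 1993.
\bibitem{bt} D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. \textit{SIAM J. Optim.}, 10:627--642, 2000.
\bibitem{blmp} J. Bolte, T. Le, E. Moulines and E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517, 2024.
\bibitem{hurley} M. Hurley. Chain recurrence, semiflows, and gradients. \textit{J. Dynam. Differential Equations}, 7:437--456, 1995.
\bibitem{jin} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan. How to escape saddle points efficiently. In \textit{Proc. ICML}, 2017.
\bibitem{morse} A. P. Morse. The behavior of a function on its critical set. \textit{Ann. of Math.}, 40:62--70, 1939.
\bibitem{norton} A. Norton. The Zygmund Morse--Sard theorem. \textit{J. Geom. Anal.}, 4:403--424, 1994.
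\bibitem{pemantle} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \textit{Ann. Probab.}, 18:698--712, 1990.
\bibitem{rb} A. Ramaswamy and S. Bhatnagar. Analysis of gradient descent methods with non-diminishing, bounded errors. arXiv:1604.00151, 2016.
\bibitem{ruelle} D. Ruelle. Small random perturbations of dynamical systems and the definition of attractors. \textit{Comm. Math. Phys.}, 82:137--151, 1981.
\bibitem{spall} J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \textit{IEEE Trans. Automat. Control}, 37:332--341, 1992.
\bibitem{stein} E. M. Stein. \textit{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem{td} V. B. Tadi\'c and A. Doucet. Asymptotic bias of stochastic gradient search. \textit{Ann. Appl. Probab.}, 27:3255--3304, 2017. arXiv:1709.00291.
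\bibitem{wck} I.-J. Wang, E. K. P. Chong and S. R. Kulkarni. Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. \textit{Adv. Appl. Probab.}, 28:784--801, 1996.
\bibitem{whitney} H. Whitney. A function not constant on a connected set of critical points. \textit{Duke Math. J.}, 1:514--517, 1935.
\bibitem{yomdin} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \textit{Math. Ann.}, 264:495--515, 1983.
\end{thebibliography}
\end{document}
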